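# Asymptotic Limits of Linear-Programming Bounds on the Rate of Locally Repairable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved on the value of Delsarte's linear program for locally repairable codes over $\mathbb F_q$ with linear recovery and disjoint repair groups of size $n$. They show that Roth's asymptotic upper bounds, evaluated with linear-programming inputs, are nearly the best that this program can give in three limits. As the relative distance $\delta$ tends to $0$, the program improves on the sphere-packing bound by $\Theta(\delta^2\log(1/\delta))$. This is asymptotically at most twice what Roth's bounds gain, and at most $3/2$ times when $q=2$. For fixed $n\ge3$ and $\delta$, as $q\to\infty$, the rate of the program is $\frac{n-1}{n}(1-\delta)-\frac{2(n-1)}{n+1}\cdot\frac{\delta}{q}+o(1/q)$, which matches Roth's bound. For $n\ge3$ and $\delta\to(q-1)/q$, its leading term is that of the first linear-programming bound for unrestricted codes. These results concern the linear program, not actual codes.

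## I. Introduction

Throughout, $F$ is the field of $q$ elements and $\mathsf w(\cdot)$ is Hamming weight. A code in $F^N$ is a *locally repairable code* (LRC) with locality $r=n-1$ if every coordinate belongs to a *repair group* of at most $n$ coordinates whose other entries determine it. In the terminology of Roth [1], the code is *all-disjoint* if the repair groups partition the coordinates, and *linearly recoverable* if the recovery maps are linear.

Let $\mathcal C$ be the $[n,n-1,2]$ parity code over $F$, and let $\mathsf A=\mathcal C^{\ell}$ be the *ambient space* of length $N=n\ell$. Every subset of $\mathsf A$ is an all-disjoint linearly recoverable LRC. Put $W(x)=\sum_{b\in\mathcal C}x^{\mathsf w(b)}$ and
$$
\lambda(\omega,n)=\inf_{x\in(0,1]}\Bigl\{\tfrac1n\log_qW(x)-\omega\log_qx\Bigr\},\qquad R_0(\omega,n)=\frac{n-1}{n}-\lambda(\omega,n).
\tag{1}
$$
The number of words in $\mathsf A$ of weight at most $\omega N$ is $q^{N\lambda(\omega,n)+o(N)}$. The function $\lambda$ is continuous, concave and strictly increasing in $\omega\in[0,(q-1)/q]$ [1, Section II].

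The rate $R_0(\delta,n)$ is attainable at relative distance $\delta$ [2], [3]. Roth [1] proved three upper bounds for all-disjoint linearly recoverable LRCs. One is the asymptotic form $R_{\rm SP}(\delta,n)=R_0(\delta/2,n)$ of the sphere-packing bound of [4]. The other two are
$$
R_1(\delta,n)=\inf\bigl\{\tau R_{\rm SP}(\delta_1,n)+(1-\tau)R_{\rm LRC}(\delta_2,n)\bigr\},\qquad
R_2(\delta,n)=\min_\omega\bigl\{R_0(\omega,n)+R_{\rm opt}(\delta,\omega)\bigr\}.
$$
The infimum is over $\tau\in(0,1)$ and $\delta_1,\delta_2\in[0,(q-1)/q]$ with $\tau\delta_1+(1-\tau)\delta_2=\delta$. The choice $\delta_1=0$ gives the bound of Cadambe and Mazumdar [2]. The *inputs* are any valid upper bound $R_{\rm LRC}$ and any upper bound on the rate $R_{\rm opt}(\delta,\omega)$ of constant-weight codes. In [1], the inputs come from linear programming (LP).

A wide gap remains between these bounds and $R_0$. We ask how much of it the LP method can remove when it is applied directly in the ambient space.

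Fix a nontrivial additive character $\chi$ of $F$, and write $\hat f(\xi)=\sum_af(a)\chi(\xi\cdot a)$. Let $\mathsf L(\mathsf A,d)$ be the maximum of $\sum_af(a)$ over all $f:\mathsf A\to\mathbb R$ such that
$$
f(0)=1,\qquad f\ge0,\qquad \hat f\ge0,\qquad f(a)=0\ \text{ for }0<\mathsf w(a)<d .
\tag{2}
$$
This is Delsarte's program [5] for $\mathsf A$. Its rate is
$$
R_{\rm Del}(\delta,n)=\limsup_{\ell\to\infty}\frac1N\log_q\mathsf L(\mathsf A,\delta N).
$$
Every combination of Roth's bounds with LP inputs is at least $R_{\rm Del}$ (Proposition 4 below).

An LP for all-disjoint LRCs was introduced by Agarwal, Barg, Hu, Mazumdar and Tamo [6, Theorem 6]. It is a relaxation of (2), obtained by summing $f$ over words with given block weights, so our lower bounds apply to it. They note that its asymptotic form is difficult to obtain [6, Remark 2]. Further finite-length programs appear in [7].

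For unrestricted binary codes, lower bounds on Delsarte's program were proved by Samorodnitsky [8] and by Navon and Samorodnitsky [9]. Salmon [10], [11] recently determined its rate. Those results do not transfer by restricting a solution from $F^N$ to $\mathsf A$: this costs $1/n$ in rate, which exceeds all the terms studied here.

Our first result concerns high rates. Let
$$
\Gamma(\delta)=\frac{q}{8(q-1)}\,\delta^2\log_q\frac1\delta .
$$

**Theorem 1.** *Fix $q$ and $n\ge2$. As $\delta\to0$,*
$$
\bigl(\tfrac12-o(1)\bigr)\Gamma(\delta)\ \le\ R_{\rm SP}(\delta,n)-R_{\rm Del}(\delta,n)\ \le\ (1+o(1))\,\Gamma(\delta).
$$
*When $q=2$, the constant $1/2$ can be replaced by $2/3$.*

The new part is the right-hand inequality. The gains on the left are already attained by $R_2$. So the LP method can enlarge Roth's gain over sphere packing by a factor of at most $2$, and at most $3/2$ in the binary case. In comparison, $R_{\rm SP}-R_0$ is of order $\delta\log(1/\delta)$.

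The other two results are exact. They involve the first LP bound [12], [13],
$$
R_{\rm LP}(\delta)=\mathsf H_q\Bigl(\tfrac1q\bigl(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\,\bigr)^2\Bigr),
\tag{3}
$$
where $\mathsf H_q$ is the $q$-ary entropy function.

**Theorem 2.** *Fix $n\ge3$ and $\delta\in(0,1)$. As $q\to\infty$ through prime powers,*
$$
R_{\rm Del}(\delta,n)=\frac{n-1}{n}(1-\delta)-\frac{2(n-1)}{n+1}\cdot\frac\delta q+o\Bigl(\frac1q\Bigr).
$$
*The bound $R_1(\delta,n)$ with input $R_{\rm LP}$ has the same expansion.*

For suitable $q$ and $n$, codes on curves come within order $q^{-1/2}$ of $\frac{n-1}{n}(1-\delta)$ [14]. By Theorem 2, the program (2) cannot show that this order is necessary.

**Theorem 3.** *Fix $q$ and $n\ge3$, and let $\delta=(q-1)/q-\varepsilon$. As $\varepsilon\to0^+$,*
$$
R_{\rm Del}(\delta,n)=(1+o(1))\,\frac{q^2}{2(q-1)}\,\varepsilon^2\log_q\frac1\varepsilon=(1+o(1))\,R_{\rm LP}(\delta).
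$$

**Remark 1.** The constant in Theorem 1 is determined only within the stated factor. For fixed $q$ and intermediate $\delta$, we do not determine $R_{\rm Del}$. The theorems also leave open improvements by methods stronger than (2). □

The idea of applying the maximum principle to the generating function of a dual solution is due to earlier work. It appears in Salmon's paper [10], which adapts OpenAI's treatment of the Cohn–Elkies program. There the generating function has one variable, and this also suffices for Theorem 3. Theorems 1 and 2 use one variable for each class of words of $\mathcal C$. Their main ingredient is a family of holomorphic annuli that passes through every point of a torus.

Section II sets up the tools. Section III proves Theorems 1 and 2, and Section IV proves Theorem 3. The comparison with Roth's bounds is proved in the Appendix.

## II. Linear-programming and complex-analytic tools

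### A. Roth's bounds as LP bounds

For any $X\subseteq F^N$, let $\mathsf L(X,d)$ be the largest sum of entries of a positive semidefinite $X\times X$ matrix $Z$ of trace $1$ such that $Z\ge0$ entrywise and $Z(x,y)=0$ whenever $0<\mathsf w(x-y)<d$. This is Schrijver's form of Delsarte's bound [15]. For a subspace, averaging over translations gives (2).

Let $R_{\rm cw}(\delta,\omega)$ be the supremum of $\limsup\frac1N\log_q\mathsf L(S_N,\delta N)$ over sequences of Hamming spheres $S_N\subseteq F^N$ of radius $\omega N+o(N)$. An *LP input* is an upper bound on $R_{\rm cw}$ or on the rate of $\mathsf L(F^N,\delta N)$. The bounds of [12] and [13], including (3), are of this kind.

**Proposition 4.** *Let $0<\delta<(q-1)/q$.*

1. *$R_{\rm Del}(\delta,n)$ is at most $R_{\rm SP}(\delta,n)$ and at most the rate of $\mathsf L(F^N,\delta N)$.*
2. *For $\tau,\delta_1,\delta_2$ as in the definition of $R_1$, we have $R_{\rm Del}(\delta,n)\le\tau R_{\rm SP}(\delta_1,n)+(1-\tau)R_{\rm Del}(\delta_2,n)$.*
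3. *For $0<\omega\le(q-1)/q$, we have $R_{\rm Del}(\delta,n)\le R_0(\omega,n)+R_{\rm cw}(\delta,\omega)$. The last term vanishes if $2\omega-\frac{q}{q-1}\omega^2<\delta$.*

### B. The enumerator of a dual solution

Put $d=\delta N$. By LP duality there is $p:\mathsf A\to\mathbb R$ with
$$
p(0)=1,\qquad \hat p\ge0,\qquad p(a)\le0\ \text{ for }\mathsf w(a)\ge d,\qquad \mathsf L(\mathsf A,d)=|\mathsf A|/\hat p(0).
$$
We need an upper bound on $\hat p(0)$.

Fix a partition of $\mathcal C$ into *classes*, each consisting of words of one weight. A *class function* is a map $\theta:\mathcal C\to\mathbb C$ that is constant on classes. For such $\theta$, define
$$
\Pi(\theta)=\sum_{a=(a_1,\dots,a_\ell)\in\mathsf A}p(a)\prod_{j=1}^\ell\theta(a_j)=\sum_t\pi_t\,\theta^t .
$$
This is a homogeneous polynomial of degree $\ell$, with one variable per class. All words that contribute to a monomial $\theta^t$ have the same weight $\mathsf w(t)$, and $\pi_t\le0$ when $\mathsf w(t)\ge d$.

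For $0<s\le1$, let $\mathbb T_s$ be the torus of class functions with $\theta(0)=1$ and $|\theta(b)|=s^{\mathsf w(b)}$. Let
$$
M(s)=\sum_{\mathsf w(t)<d}|\pi_t|\,s^{\mathsf w(t)-d},
$$
which is non-increasing in $s$.

**Lemma 5.** *Let $0<s\le1$.*

1. *$\hat p(0)\le M(s)$.*
2. *$|\Pi(\theta)|\le\|\hat\theta\|_\infty^\ell$ for every class function $\theta$.*
3. *If $s\le\sigma\le1$ and $|\theta(b)|\le|\theta(0)|\sigma^{\mathsf w(b)}$ for all $b$, then $|\Pi(\theta)|\le2|\theta(0)|^\ell\sigma^dM(s)$.*
4. *Some $\theta^\circ\in\mathbb T_s$ satisfies $|\Pi(\theta^\circ)|\ge s^dM(s)/(\ell+1)^{|\mathcal C|}$.*

*Proof.* We have
$$
0<\hat p(0)=\sum_{\mathsf w(t)<d}\pi_t-\sum_{\mathsf w(t)\ge d}|\pi_t| .
$$
Hence $\hat p(0)$ and the last sum are both at most $M(1)$. This gives part 1. It also gives part 3, since there $|\Pi(\theta)|\le|\theta(0)|^\ell\sigma^d(M(\sigma)+M(1))$.

By Fourier inversion, $\Pi(\theta)=q^{-N}\sum_\xi\hat p(\xi)\prod_j\hat\theta(-\xi_j)$. The weights $q^{-N}\hat p(\xi)$ are nonnegative and sum to $p(0)=1$, which gives part 2.

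For part 4, Cauchy's estimate gives $\max_{\mathbb T_s}|\Pi|\ge|\pi_t|s^{\mathsf w(t)}$ for each of the at most $(\ell+1)^{|\mathcal C|}$ monomials. □

Parts 2 and 3 control $\Pi$ on two different sets. The next proposition joins these sets by annuli.

**Proposition 6.** *Fix $0<\rho<z_0<1$, $s\in(0,1)$ and $\kappa\in\mathbb R$, and put $h=\ln z_0/\ln\rho$. Suppose that for every $\theta^\circ\in\mathbb T_s$ there are class functions $\theta_z$ depending holomorphically on $z$ in the annulus $\rho\le|z|\le1$, a harmonic function $G$ on this annulus, and reals $K,E$ with $K+E/h\le\kappa$, such that:*

- **(H1)** *$\theta_{z_0}=c\,\theta^\circ$ for a scalar $c\neq0$, and $\ln|c|+\delta n\ln s\ge G(z_0)-E$.*
- **(H2)** *For each $z$ with $|z|=1$ there is $\sigma\in[s,1]$ such that $|\theta_z(b)|\le|\theta_z(0)|\sigma^{\mathsf w(b)}$ for all $b$, and $\ln|\theta_z(0)|+\delta n\ln\sigma\le G(z)$.*
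- **(H3)** *$\ln\|\hat\theta_z\|_\infty-G(z)\le K$ for $|z|=\rho$.*

*Then*
$$
R_{\rm Del}(\delta,n)\ge\frac{n-1}{n}-\frac{\kappa}{n\ln q}.
$$

*Proof.* Let $\mu=\frac1\ell\ln M(s)$, and take $\theta^\circ$ from Lemma 5(4). The function $U(z)=\frac1\ell\ln|\Pi(\theta_z)|-G(z)$ is subharmonic. As $\ell\to\infty$, Lemma 5 and the three hypotheses give
$$
U(z_0)\ge\mu-E-o(1),\qquad U\le\mu+o(1)\ \text{ on }|z|=1,\qquad U\le K\ \text{ on }|z|=\rho .
$$
The three-circles theorem yields $\mu-E\le(1-h)\mu+hK+o(1)$, so $\mu\le\kappa+o(1)$. By Lemma 5(1), $\mathsf L(\mathsf A,d)\ge q^{(n-1)\ell}e^{-\mu\ell}$. □

**Remark 2.** Suppose that every $\theta_z$ has the form $b\mapsto x^{\mathsf w(b)}$. Then $\mathbb T_s$ may be replaced by the circle of such functions with $|x|=s$. To see this, collect the monomials of equal weight before defining $M$. The proofs are unchanged. □

## III. Proofs of Theorems 1 and 2

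### A. High rates

Let $\mathcal C_2$ be the set of words of weight $2$ in $\mathcal C$, and let $W_2=|\mathcal C_2|=\binom n2(q-1)$. For small $\omega$, the minimizing $x$ in (1) satisfies
$$
n\omega=xW'(x)/W(x)=2W_2x^2(1+O(x)).
\tag{4}
$$
Since $\partial\lambda/\partial\omega=\log_q(1/x)$, for fixed $c>0$ we get
$$
R_{\rm SP}(\delta,n)-R_0(\delta/2+c\delta^2,n)=(c/2+o(1))\,\delta^2\log_q(1/\delta).
\tag{5}
$$

*Proof of the left-hand inequality in Theorem 1.* Take $c=q/(8(q-1))$ and $\omega=\delta/2+c\delta^2$. Then $2\omega-\frac q{q-1}\omega^2<\delta$, so Proposition 4(3) and (5) give the claim.

For $q=2$ we use the bound of [12], valid for $\omega\le1/2$ and $\delta<2\omega(1-\omega)$:
$$
R_{\rm cw}(\delta,\omega)\le\mathsf H_2\bigl(\tfrac12-\tfrac12\sqrt{1-u^2}\bigr),\qquad u=\sqrt{4\omega(1-\omega)-\delta(2-\delta)}-\delta .
\tag{6}
$$
With $c=4/9$ we have $u\sim\delta/3$, and the right-hand side is $(\frac1{18}+o(1))\delta^2\log_2(1/\delta)$. The net gain has coefficient $\frac29-\frac1{18}=\frac16$, so it equals $(\frac23+o(1))\Gamma(\delta)$. □

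*Proof of the right-hand inequality in Theorem 1.* Take as classes the orbits of $\mathcal C$ under coordinate permutations and nonzero scalar multiplications. Class functions are then even and closed under convolution. The set $\mathcal C_2$ is a single class; fix $b_*\in\mathcal C_2$.

Let $\eta$ be the minimizer in (1) for $\omega=\delta/2$. By (4),
$$
\delta n=4W_2\eta^2(1+O(\eta)).
\tag{7}
$$
Fix $z_0\in[1/2,1)$, and put
$$
\rho=\sqrt\eta,\qquad\gamma=\eta^2\sqrt{\ln(1/\eta)},\qquad s=(1-\gamma)z_0 .
$$
Asymptotic notation refers to $\delta\to0$ with $q,n,z_0$ fixed. It is uniform in all other variables.

*Step 1: the annuli.* Let $u$ be a class function with $u_0=1$ and $|u_b|\le2$. Define
$$
\psi_z(b)=\begin{cases}u_bz^{\mathsf w(b)},&\mathsf w(b)\le2,\\ u_bz^{\mathsf w(b)}(1+\gamma/z),&\mathsf w(b)\ge3,\end{cases}
\qquad\quad\psi^*_z=\overline{\psi_{\eta/\bar z}} .
$$
Both are holomorphic in $z\ne0$. Write $\psi_z^*=\mathbf 1_{\{0\}}+e_z$. On the annulus we have $e_z=O(\eta)$, so $\hat\psi^*_z$ has no zeros. We may therefore define the class function $\theta_z$ by
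$$
\hat\theta_z=\hat\psi_z/\hat\psi_z^* .
$$
On $|z|=\rho$ we have $\eta/\bar z=z$. As $\psi_z$ is even, the denominator is then the conjugate of the numerator, and
$$
\|\hat\theta_z\|_\infty=1\qquad(|z|=\rho).
\tag{8}
$$
For $z_0\le|z|\le1$ we have $e_z(b)=O(\eta^{\mathsf w(b)})$. In this range,
$$
\theta_z=\psi_z-\psi_z*e_z+\psi_z*e_z*e_z+O(\eta^6).
\tag{9}
$$
In particular, $\theta_z(b)/\theta_z(0)=\psi_z(b)+O(\eta^2)$.

*Step 2: the choice of $u$.* Let $\theta^\circ\in\mathbb T_s$. For $b\neq0$, write $\theta_{z_0}(b)/\theta_{z_0}(0)=k_bu_b+\mathcal E_b(u)$. Here $k_b>0$ is the coefficient of $u_b$ in $\psi_{z_0}(b)$, and $\mathcal E_b=O(\eta^2)$.

The continuous map $u\mapsto\bigl((\theta^\circ(b)-\mathcal E_b(u))/k_b\bigr)_{b\ne0}$ sends the polydisc $|u_b|\le2$ into itself. By Brouwer's theorem it has a fixed point, which we take as $u$. Then $\theta_{z_0}=\theta_{z_0}(0)\,\theta^\circ$. Moreover $|u_b|=s^{\mathsf w(b)}/k_b+O(\eta^2)=1+O(\gamma)$.

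For $|z|=1$, put $\sigma=|\theta_z(b_*)/\theta_z(0)|^{1/2}$. Then $\sigma=1-\gamma+O(\eta^2)$, which lies in $[s,1]$. For $\mathsf w(b)\ge3$,
$$
\Bigl|\frac{\theta_z(b)}{\theta_z(0)}\Bigr|\le(1-\gamma)^{\mathsf w(b)}\frac{1+\gamma}{1+\gamma/z_0}+O(\eta^2)\le\sigma^{\mathsf w(b)},
$$
because $\gamma/\eta^2\to\infty$. This is the first condition in (H2).

The remaining conditions in (H1) and (H2) read $H(z_0)\ge G(z_0)-E$, and $H\le G$ on the unit circle, where
$$
H(z)=\ln|\theta_z(0)|+\frac{\delta n}2\ln\Bigl|\frac{\theta_z(b_*)}{\theta_z(0)}\Bigr| .
$$

*Step 3: the expansion of $H$.* For $b,b'\in\mathcal C_2$, let $\Delta(b,b')=4-\mathsf w(b+b')\ge0$. Write $u_*=u_{b_*}$, and set
$$
Q(z)=\bar u_*^{\,2}\sum_{b,b'\in\mathcal C_2}u_{b+b'}\,z^{-\Delta(b,b')} .
$$
Let $z_0\le|z|\le1$. The product $\psi_z(b)e_z(b)$ equals $|u_b|^2\eta^2$ for $b\in\mathcal C_2$. For $\mathsf w(b)\ge3$ it equals $|u_b|^2\eta^{\mathsf w(b)}(1+\gamma/z)(1+\gamma z/\eta)$. Therefore
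$$
(\psi_z*e_z)(0)=V+\beta z+o(\eta^4),
$$
where $V=W(\eta)-1+O(\eta^2\gamma)$ and $\beta=O(\eta^2\gamma)$ are real and independent of $z$.

In the other two convolutions that we need, only the values of $e_z$ on $\mathcal C_2$ matter:
$$
(\psi_z*e_z*e_z)(0)=\eta^4Q(z)+o(\eta^4),\qquad
\frac{(\psi_z*e_z)(b_*)}{u_*z^2}=\frac{\eta^2Q(z)}{W_2}+o(\eta^2).
$$
The second formula uses $1/u_*=\bar u_*(1+O(\gamma))$ and the fact that $\mathcal C_2$ is one orbit. By (9),
$$
\ln|\theta_z(0)|=\ln(1-V)-\beta\operatorname{Re}z+\eta^4\operatorname{Re}Q(z)+o(\eta^4),
$$
$$
\ln|\theta_z(b_*)|=\ln|u_*|+2\ln|z|-\frac{\eta^2}{W_2}\operatorname{Re}Q(z)+o(\eta^2).
$$
By (7), the coefficient of $\eta^4\operatorname{Re}Q$ in $H$ is $1-2=-1$. Thus
$$
H(z)=\delta n\ln|z|+H_0-\beta\operatorname{Re}z-\eta^4\operatorname{Re}Q(z)+o(\eta^4),
\tag{10}
$$
where $H_0=-\ln W(\eta)+O(\eta^2\gamma)$ is independent of $z$.

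*Step 4: conclusion.* Let $G$ be the right-hand side of (10), with $Q(z)$ replaced by $Q(1/\bar z)$ and with the error term replaced by a constant $o(\eta^4)$ that bounds its absolute value. Since $Q(1/\bar z)$ is a polynomial in $\bar z$, the function $G$ is harmonic.

On the unit circle $Q(1/\bar z)=Q(z)$, so (H2) holds. Condition (H1) holds with
$$
E=\eta^4\sum_{b,b'\in\mathcal C_2}\bigl(z_0^{-\Delta(b,b')}-z_0^{\Delta(b,b')}\bigr)+o(\eta^4).
$$
On $|z|=\rho$, the polynomial $Q(1/\bar z)$ is bounded. By (8), condition (H3) holds with
$$
K=\ln W(\eta)-\frac{\delta n}2\ln\eta+O(\eta^2\gamma)=n\ln q\cdot\lambda(\delta/2,n)+o\bigl(\delta^2\ln(1/\delta)\bigr).
$$
Here $1/h=\ln(1/\eta)/(2\ln(1/z_0))$. Apply Proposition 6, and let $\delta\to0$ and then $z_0\to1$. We obtain
$$
R_{\rm SP}(\delta,n)-R_{\rm Del}(\delta,n)\le(1+o(1))\,\frac{\eta^4\log_q(1/\eta)}{n}\sum_{b,b'\in\mathcal C_2}\Delta(b,b').
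$$

It remains to evaluate the sum. A coordinate contributes to $\Delta(b,b')$ only if both words are nonzero there. It contributes $2$ if the two entries cancel, and $1$ otherwise. Exactly $n-1$ words of $\mathcal C_2$ have a given nonzero entry at a given coordinate. Hence the sum is $n(n-1)^2q(q-1)$.

By (7), $\eta^2\sim\delta/(2(n-1)(q-1))$. Substituting gives $(1+o(1))\Gamma(\delta)$. □

**Remark 3.** The constant $1$ in Theorem 1 is attained when $q=n=2$. Then $\mathsf A$ is the binary cube $F^\ell$ with all distances doubled. Apply (6) in $F^\ell$ with $\omega=\delta/2+\delta^2$. This gains $(\frac12+o(1))\delta^2\log_2(1/\delta)$ over the Hamming bound, and halving it gives $(1+o(1))\Gamma(\delta)$. □

### B. Large alphabets

*Proof of Theorem 2.* We begin with the upper bound. Let $x=(2n/(n+1))^2$, and take $\delta_1=0$, $\delta_2=1-x/q$ and $1-\tau=\delta/\delta_2$. By (3), $R_{\rm LP}(\delta_2)=(2(\sqrt x-1)^2+o(1))/q$. Proposition 4 gives
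$$
R_{\rm Del}\le R_1\le\frac rn(1-\delta)-\frac\delta q\Bigl(\frac rnx-2(\sqrt x-1)^2+o(1)\Bigr).
$$
The constant in the last parentheses is $2(n-1)/(n+1)$.

For the lower bound, the classes are the sets of words of equal weight. We write $\theta_z[w]$ for the value of $\theta_z$ on words of weight $w$.

Fix $\alpha$ with $\frac{n-1}{n+1}<\alpha<1$. The function $B(z)=(z^n+\alpha)/(1+\alpha z^n)$ has modulus $1$ on the unit circle. It satisfies $B(1)=1$ and $B'(1)=n\frac{1-\alpha}{1+\alpha}<1$. Fix $z_0<1$ close enough to $1$ that $B(z_0)>z_0$, and put
$$
\rho=q^{-1/n},\qquad\gamma=\sqrt{\ln q}\,/q,\qquad s=(1-\gamma)z_0^{\,r}.
$$
Asymptotic notation now refers to $q\to\infty$ with $n,\delta,\alpha,z_0$ fixed.

*Step 1: class functions with a prescribed transform.* For $T\subseteq\{1,\dots,n\}$, let $\mathcal C_T$ be the subcode of $\mathcal C$ supported in $T$. Given $\phi_2,\dots,\phi_n\in\mathbb C$, set
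$$
c_k=q^{1-k}\sum_{j=2}^k(-1)^{k-j}\binom kj\phi_j\quad(2\le k\le n),\qquad c_0=1-\sum_{k=2}^n\binom nkc_k,
$$
and $\theta=c_0\mathbf 1_{\{0\}}+\sum_{|T|\ge2}c_{|T|}\mathbf 1_{\mathcal C_T}$.

The transform of $\mathbf 1_{\mathcal C_T}$ equals $q^{|T|-1}$ if $\xi$ is constant on $T$, and $0$ otherwise. By binomial inversion,
$$
\theta(0)=1,\qquad\theta[w]=\sum_{k=w}^n\binom{n-w}{k-w}c_k\quad(w\ge2),\qquad\hat\theta(\xi)=c_0+\sum_P\phi_{|P|}.
\tag{11}
$$
Here $P$ ranges over the level sets of $\xi\in F^n$ of size at least $2$.

*Step 2: the annuli.* For parameters $u_2,\dots,u_n$ with $|u_w|\le\alpha^{-1/2}$, define
$$
t_n=u_nz^{nr},\qquad t_{n-1}=u_{n-1}z^{n(n-2)}B(z),\qquad t_w=u_wz^{rw}(1+\rho/z)\quad(2\le w\le n-2).
$$
For $2\le k\le n-1$, put
$$
g_k(z)=q^{k-1}\sum_{w=k}^n(-1)^{w-k}\binom{n-k}{w-k}t_w(z),\qquad g_k^*(z)=\overline{g_k(\rho^2/\bar z)} .
$$
For $\rho^2\le|z|\le\rho$, the definitions give
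$$
g_k(z)=O\bigl(q^{k/n-1}(|z|/\rho)^{rk-1}\bigr)\quad(k\le n-2),\qquad
|g_{n-1}(z)|\le\bigl(\sqrt\alpha+O(1/q)\bigr)(|z|/\rho)^{n(n-2)} .
\tag{12}
$$
Hence $|g_k^*|<1$ on the annulus $\rho\le|z|\le1$. Since $n\ge3$, we also have $g_k^*=O(1/q)$ for $z_0\le|z|\le1$.

Let $\theta_z$ be the class function of Step 1 with
$$
1+\phi_k=\frac{1+g_k}{1+g_k^*}\quad(2\le k\le n-1),\qquad1+\phi_n=q^rt_n .
$$
It is holomorphic on the annulus.

For $z_0\le|z|\le1$ and $k\le n-1$, we have $\phi_k=g_k+O(q^{k-2})$. Thus $c_k=q^{1-k}g_k+O(1/q)$, and (11) yields
$$
\theta_z[w]=t_w+O(1/q)\quad(2\le w\le n),\qquad\theta_z[n]=t_n-\frac nq(t_{n-1}-t_n)+O(q^{-2}).
\tag{13}
$$

*Step 3: the choice of $u$.* Given $\theta^\circ\in\mathbb T_s$, we use (13) and Brouwer's theorem as in Section III-A. This gives parameters with $\theta_{z_0}=\theta^\circ$ and
$$
|u_n|=(1-\gamma)^n+O(1/q),\qquad|u_{n-1}|=\frac{z_0}{B(z_0)}+o(1),\qquad|u_w|=\frac{(1-\gamma)^w}{1+\rho/z_0}+O(1/q)
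$$
for $2\le w\le n-2$. The middle formula uses $r^2=n(n-2)+1$. These moduli are below $1$ for large $q$, so the fixed-point map does preserve the polydisc.

On $|z|=1$, put $\sigma=|\theta_z[n]|^{1/n}=1-\gamma+O(1/q)\in[s,1]$. Then $|\theta_z[w]|\le\sigma^w$ for all $w$. For $w=n-1$, this follows from $z_0/B(z_0)<1$. For smaller $w$, it follows from $q\rho\to\infty$.

*Step 4: the inner circle.* Let $|z|=\rho$. Then $|1+\phi_k|=1$ for $k<n$, and $|1+\phi_n|=|u_n|\le1$. In particular $c_0=1+O(1/q)$.

If $\xi$ has at most one level set of size at least $2$, then (11) gives $|\hat\theta_z(\xi)|\le1+O(1/q)$.

Otherwise, any two such level sets have sizes $j,k\le n-2$ with $j+k\le n$. By (12), $\phi_j\phi_k=O(q^{(j+k)/n-2})=O(1/q)$. Consequently,
$$
\hat\theta_z(\xi)=\prod_P(1+\phi_{|P|})+O(1/q).
$$
In both cases, $\ln\|\hat\theta_z\|_\infty\le O(1/q)$.

*Step 5: conclusion.* Put $v=u_{n-1}/u_n$, so that $|v|<1$ for large $q$. We have
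$$
\frac{t_{n-1}}{t_n}=v\Bigl(\frac\alpha{z^n}+\frac{1-\alpha^2}{1+\alpha z^n}\Bigr).
$$
Hence, by (13), for $z_0\le|z|\le1$,
$$
\delta\ln|\theta_z[n]|=\delta\ln|u_n|+\delta nr\ln|z|-\frac{\delta n}q\operatorname{Re}\Bigl(\frac{v\alpha}{z^n}+\frac{v(1-\alpha^2)}{1+\alpha z^n}-1\Bigr)+O(q^{-2}).
$$
Let $G$ be the right-hand side, with $v\alpha/z^n$ replaced by $v\alpha\bar z^{\,n}$ and with the error term replaced by a constant $O(q^{-2})$ that bounds it. Then $G$ is harmonic, and (H1)–(H3) hold with
$$
E=\frac{\delta n\alpha}{q}\bigl(z_0^{-n}-z_0^n\bigr)+O(q^{-2}),\qquad K=\delta r\ln q+O(\gamma).
$$
Since $1/h=\ln q/(n\ln(1/z_0))$, Proposition 6 gives
$$
R_{\rm Del}(\delta,n)\ge\frac rn(1-\delta)-\frac{\alpha\delta}q\cdot\frac{z_0^{-n}-z_0^n}{n\ln(1/z_0)}-o(1/q).
$$
Let $q\to\infty$, then $z_0\to1$, and then $\alpha\to(n-1)/(n+1)$. The coefficient of $\delta/q$ tends to $2(n-1)/(n+1)$. □

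## IV. The low-rate case

*Proof of Theorem 3.* The upper bound follows from Proposition 4(1) and the expansion of (3). For the lower bound we use Remark 2.

Let $m(x)=\|\hat\theta\|_\infty$ for $\theta(b)=x^{\mathsf w(b)}$. At $x=1$, every nontrivial character sum vanishes. By continuity, $m(x)=|W(x)|$ near $x=1$.

Since $n\ge3$, the entries of a uniformly random word of $\mathcal C$ are pairwise independent. With $\nu=(q-1)/q^2$, this gives
$$
\ln W(e^t)=\ln|\mathcal C|+n\frac{q-1}q\,t+\frac{n\nu}2t^2+O(|t|^3).
\tag{14}
$$

On the unit circle, $m(x)=|\mathcal C|$ only if $b\mapsto x^{\mathsf w(b)}$ is a character. Some sum of two words of weight $2$ has weight $2$, so this forces $x^2=1$. For $q>2$, another such sum has weight $3$, which forces $x=1$.

Let $I=[-\pi,\pi]$ when $q>2$. When $q=2$, the points $\pm x$ define the same function, and we let $I=[-\pi/2,\pi/2]$. By (14) and compactness, there is $c>0$ such that
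$$
m(e^{iy})\le|\mathcal C|\,e^{-cy^2}\qquad(y\in I).
\tag{15}
$$

Put
$$
Y=\varepsilon/\nu,\qquad\rho=\varepsilon\ln(1/\varepsilon),\qquad\zeta(z)=\frac Y2\Bigl(\frac1z-z\Bigr),\qquad s=e^{-\zeta(z_0)},
$$
where $z_0$ is taken sufficiently close to $1$ in terms of $\varepsilon$. In particular, $1-s\le\varepsilon^2$. Let $\theta^\circ$ correspond to $x=se^{iy}$ with $y\in I$.

*Case 1: $|y|\ge\varepsilon^{2/3}$.* Take $\theta_z=\theta^\circ$ for all $z$, with $G=\delta n\ln s$ and $E=0$. By (15), the three hypotheses hold with $K=\ln|\mathcal C|-c\varepsilon^{4/3}+O(\varepsilon^2)$.

*Case 2: $|y|<\varepsilon^{2/3}$.* Let $\theta_z$ correspond to $x=e^{iy-\zeta(z)}$. This is $1+o(1)$ throughout the annulus, so $\|\hat\theta_z\|_\infty=|W(x)|$. Expand $\ln W(x)=\sum_{k\in\mathbb Z}l_kz^k$, and put
$$
G(z)=\operatorname{Re}\sum_{k\ge1}l_{-k}\bigl(z^{-k}-\bar z^{\,k}\bigr).
$$
On the unit circle $|x|=1$ and $G=0$, so (H2) holds with $\sigma=1$.

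The function $\ln|W(x)|-G$ extends harmonically to the unit disc, and it is at most $\ln|\mathcal C|$ on the boundary. Thus (H3) holds with $K=\ln|\mathcal C|$.

Condition (H1) holds with $E=G(z_0)+\delta n\zeta(z_0)$. By (14),
$$
\operatorname{Re}l_{-1}=-\frac{n(q-1)}{2q}Y+o(\varepsilon^2),\qquad\operatorname{Re}l_{-2}=\frac{n\nu}8Y^2+o(\varepsilon^2),\qquad\sum_{k\ge3}k|l_{-k}|=O(\varepsilon^3).
$$
As $z_0\to1$, uniformly in $y$,
$$
\frac E{\ln(1/z_0)}\ \to\ 2\sum_{k\ge1}k\operatorname{Re}l_{-k}+\delta nY=-n\varepsilon Y+\frac{n\nu}2Y^2+o(\varepsilon^2)=-\frac{n\varepsilon^2}{2\nu}+o(\varepsilon^2).
$$

In both cases,
$$
K+E/h\le\ln|\mathcal C|-(1-o(1))\frac{n\varepsilon^2}{2\nu}\ln\frac1\varepsilon .
$$
Proposition 6 completes the proof. □

## Appendix: Proof of Proposition 4

We use three standard properties of $\mathsf L$.

**(a)** *If a map $X\to X'$ takes pairs at distance at least $d$ to pairs at distance at least $d'>0$, then $\mathsf L(X,d)\le\mathsf L(X',d')$.*

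Sum the rows and columns of a feasible $Z$ over the fibers of the map. The trace is unchanged, since $Z$ vanishes on distinct points of one fiber. The resulting matrix is feasible and has the same sum of entries.

**(b)** *For nonempty $S\subseteq\mathsf A$, we have $\mathsf L(\mathsf A,d)\le(|\mathsf A|/|S|)\,\mathsf L(S,d)$.*

Let $f$ be optimal in (2). The matrix $(f(x-y)/|S|)_{x,y\in S}$ is feasible for $S$. In the Fourier expansion of its sum of entries, all terms are nonnegative, and the trivial character contributes $|S|\hat f(0)/|\mathsf A|$.

**(c)** *If $S$ is a Hamming sphere of radius $w$, and $J=2w-\frac q{q-1}w^2/N<d$, then $\mathsf L(S,d)\le d/(d-J)$.*

Represent the symbols of $F$ by unit vectors that form a regular simplex. Project the images of the words of $S$ onto the orthogonal complement of the image of the center. Their Gram matrix is a positive multiple of $(J-\mathsf w(x-y))_{x,y\in S}$. Pairing it with an optimal $Z$ gives $0\le J\mathsf L-d(\mathsf L-1)$.

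*Part 1.* Apply (b) to the words of weight less than $\delta N/2$, for which $\mathsf L(S,\delta N)=1$. For the second claim, apply (a) to the inclusion $\mathsf A\subseteq F^N$.

*Part 2.* If $\delta_2=0$, then $R_{\rm Del}(\delta_2,n)=(n-1)/n=R_{\rm SP}(0,n)$, and the claim follows from part 1 and the convexity of $R_{\rm SP}$.

Otherwise, let $\ell''=\lfloor(1-\tau)\ell\rfloor$. Let $S$ consist of the words of $\mathsf A$ whose first $\ell-\ell''$ blocks have total weight at most $\tau\delta_1N/2$. Deleting these blocks takes pairs of $S$ at distance at least $\delta N$ to pairs of $\mathcal C^{\ell''}$ at distance at least $\delta_2n\ell''$. Now apply (b) and (a).

*Part 3.* Among the sets of words of $\mathsf A$ of one weight $w\le\omega N$, let $S$ be a largest. It has $q^{N\lambda(\omega,n)+o(N)}$ elements. Since $\lambda$ is strictly increasing, $w=\omega N+o(N)$. Apply (b), and then apply (a) to the inclusion of $S$ in the Hamming sphere of radius $w$. The last assertion follows from (c). □
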